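\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Ent}{\mathrm{Ent}}

\title{Quotas, Linear Fines and Banking as Optimal Penalty Rules in a Mean-Field Model of Solar Renewable Energy Certificate Markets}
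\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Solar Renewable Energy Certificate (SREC) market sets a quota, charges a fixed fine per missing certificate, and lets firms bank but not borrow. We derive these rules from an optimization over all nonnegative, history-dependent fines. The setting is a multi-period version of the mean-field game of Shrivats, Firoozi and Jaimungal. Firms are risk neutral, with quadratic generation and trading costs and Brownian generation noise. Cost coefficients and volatilities are constant within each period, but may vary across periods and across finitely many aggregate scenarios. The regulator knows each firm's sub-population and observes its certificate account. Take any regulation that raises expected generation and collects fines in every sub-population, period and scenario. We prove that a market with quotas, linear fines and an increasing banking rule, all set by sub-population and scenario, achieves at least the same expected generation and the same expected fines at no greater cost to any sub-population. For all other regulations this holds up to an arbitrarily small error. With constant coefficients and no aggregate shocks, banking is linear, the least-cost regulation for any positive targets is unique, and an explicit identity decides whether a given market is least-cost. In that case, one-for-one banking under a penalty that does not rise over time is always strictly dominated.
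\end{abstract}

\section{Introduction}\label{sec:intro}

Many governments support solar power by placing an obligation on electricity suppliers. In a Solar Renewable Energy Certificate (SREC) market, solar generation earns tradable certificates, and each regulated firm must surrender a set number of them at the end of each compliance period. The firm pays a fixed fine for each certificate it lacks. It may bank a surplus for later periods, but it may not borrow against them.

The mathematical literature mostly takes these rules as given and asks what prices they produce. Examples are \cite{CKP} for SRECs and \cite{CFHP} for carbon allowances. Shrivats, Firoozi and Jaimungal \cite{SFJ} model an SREC market as a mean-field game (MFG) in which firms face generation noise and trading frictions, and the price clears the market. They state the multi-period rules, solve the single-period game with a smoothed penalty, and leave the multi-period market for later work.

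Work on market design usually optimizes within a chosen family of instruments. Such families include taxes and quotas \cite{Weitzman}, their hybrids \cite{RS}, exchange ratios for banked permits \cite{KR}, sloped penalties with adaptive requirements \cite{KCP}, and dynamic allocations \cite{AB}. The works closest to ours add a regulator to the MFG of \cite{SFJ}, building on \cite{EMP}. In \cite{FSJ} there is one period, firms can also invest in capacity, the penalty depends on terminal inventory, and the regulator may pay firms as well as charge them. The optimal penalty found there is linear, so that the market reduces to a tax or rebate. In \cite{CCSJ}, convex terminal penalties are optimized numerically. These works do not explain the rules used in practice, and they do not address how periods should be linked.

In this work, the regulator may fine firms but may not pay them. The fine at each date can be any measurable function of the whole history of the firm's certificate account. We keep the quadratic costs and Brownian noise of \cite{SFJ}, with cost coefficients and volatilities that are constant within each period, and we work in the mean-field limit. We allow discounting between periods and finitely many aggregate scenarios. The regulator knows each firm's sub-population and initial inventory. There are three main results.
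\begin{enumerate}
\item \emph{Certificate markets dominate} (Theorem~\ref{thm:dom}). Suppose a regulation raises expected generation and collects fines in every sub-population, period and scenario. Then a market with quotas, linear fines and an increasing banking rule, set by sub-population and scenario, does at least as well on every count. Expected generation is no lower, expected fines are unchanged, and no sub-population bears a higher cost. The improvement is strict unless the regulation already is that market. All other regulations are dominated up to an arbitrarily small error. No objective for the regulator has to be specified.
\item \emph{The optimal fine has an explicit form} (Theorem~\ref{thm:welfare}). Suppose the regulator values generation linearly, and values fine revenue at a positive rate that is below one and falls over time. Then an optimal regulation exists, and every optimum is a certificate market. Its fine rate is a weighted average of the social value and the market price of a certificate, divided by the value of revenue.
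\item \emph{The least-cost markets can be identified exactly} (Theorem~\ref{thm:stat}). With constant coefficients and no aggregate shocks, any positive targets for generation and fines have a unique least-cost regulation, and its banking rule is linear. A market with linear banking is least-cost if and only if it satisfies one identity per sub-population and intermediate date. One-for-one banking fails this test whenever the penalty does not rise from one period to the next.
\end{enumerate}

The proofs have three ingredients. A change of variables separates each firm's incentives from the equilibrium price. A convex conjugate then reduces each period of the regulator's dynamic program to a Gaussian convolution, and the conjugate variable turns out to be the firm's certificate balance. Finally, we show that the Lagrange multipliers parametrize all positive outcomes, so the method misses no efficient regulation.

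Several ideas come from contract theory. Holmstr\"om and Milgrom \cite{HM} obtain linear contracts when transfers are unrestricted. Cvitani\'c, Wan and Zhang \cite{CWZ} solve a problem with one payment by writing quadratic effort cost as a relative entropy, and \cite{BZ} use that representation to design mean-field rewards. H\'ebert \cite{Hebert}, following \cite{Innes}, shows that entropy costs and limited liability make debt optimal. For one firm and one date, our kinked fine is the analogue of his debt contract, and we do not claim that case as a new idea. We use continuation values as in \cite{SS}. Payment thresholds and account-based implementations appear in \cite{DF,DS,BMPR}, where the slope of the contract is fixed by a linear diversion or binary effort technology. Here effort is continuous, and the regulator chooses its incentives freely. For continuous effort and limited liability, \cite{BDV} study a terminal payment, while \cite{ABEH} treat several payment dates through viscosity solutions and numerics. Our contributions are the explicit multi-period solution, its combination with market clearing, and the resulting description of all efficient regulations.

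Section~\ref{sec:model} sets out the model. Section~\ref{sec:firms} solves the MFG under an arbitrary regulation, including the multi-period market of \cite{SFJ}. Section~\ref{sec:regulator} solves the regulator's problem for one sub-population, and Section~\ref{sec:main} proves the main theorems. The longer proofs are in Appendix~\ref{app}.

\section{The Model}\label{sec:model}

\subsection{Market Rules and General Regulations}

The compliance periods are $[T_{d-1},T_d]$, where $0=T_0<\dots<T_n=T$. Public news, for instance about weather or costs, is revealed at the start of each period. We describe it by a finite tree $\cJ$ with root $o$. The nodes at depth $d\in\{1,\dots,n\}$ are the possible scenarios for period $d$, and all leaves have depth $n$. Node $j$ has probability $p_j>0$ and covers a period $I_j$ of length $\Delta_j$. We write $j^-$ for its parent and $l\succ j$ if $l$ is a child of $j$. We set $p_{l|j}=p_l/p_j$. Without aggregate shocks, $\cJ=\{1,\dots,n\}$ and $p_j=1$.

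A continuum of firms is divided into finitely many sub-populations $k\in\cK$, in proportions $\pi_k>0$. A firm's account $X_t$ is its initial inventory plus all certificates it has generated or bought by time $t$, net of sales. Surrendered certificates are not subtracted. We write $X(I_j)$ for the increment of $X$ over $I_j$.

\begin{definition}[Regulation]
A \emph{regulation} is a family $F=(F^k_j)_{j\in\cJ,k\in\cK}$. The fine $F^k_j$ is due at the end of $I_j$. It is a Borel function, with values in $[0,\infty)$, of the path of $X$ up to that date.
\end{definition}

No monotonicity, convexity or continuity is required. As in \cite{SFJ,FSJ}, a purchased certificate counts the same as a generated one. In the mean-field limit, the price and the distribution of firms are functions of time and the scenario. Hence fines indexed to the price, or to a firm's rank, reduce in equilibrium to regulations in this sense.

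\begin{definition}[Certificate Market]\label{def:market}
A regulation is a \emph{certificate market} if, for each sub-population, it has the form
\begin{equation}\label{eq:market}
A_o=0,\qquad N_j=A_j+X(I_j)-R_j,\qquad F_j=P_j\,(-N_j)_+,\qquad A_l=\beta_l\big((N_j)_+\big)\quad(l\succ j).
\end{equation}
Here $R_j\in\R$ is the quota and $P_j>0$ is the fine per missing certificate. The banking rule $\beta_l:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing, with $\beta_l(0)=0$. Banking is \emph{linear} if each $\beta_l$ is multiplication by a constant, which we also denote by $\beta_l$.
\end{definition}

Thus $A_j$ is the opening balance and $N_j$ is the position at the compliance date. The convention $A_o=0$ means that a firm's initial inventory is added to its first quota. The \emph{standard market} of \cite[Section 2.1]{SFJ} is the recursion \eqref{eq:market} with $A_o=X_0$, with $\beta_l=1$, and with fine rates common to all firms.

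\subsection{Model Setup and Assumptions}

A firm in sub-population $k$ chooses a planned generation rate $g$ and a trading rate $\Gamma$. At node $j$ its account follows
\begin{equation}\label{eq:X}
dX_t=(g_t+\Gamma_t)\,dt+\sigma^k_j\,dW_t,\qquad X_0=\xi\sim\mu_0^k .
\end{equation}
It has a baseline generation rate $h^k_j$, a generation cost coefficient $\zeta^k_j$ and a trading cost coefficient $\gamma^k_j$.

\begin{assumption}
The numbers $\zeta^k_j,\gamma^k_j,\sigma^k_j$ are positive. Each $h^k_j$ is a bounded, nonnegative, measurable function on $I_j$, and each $\mu^k_0$ has a finite second moment.
\end{assumption}

Money is measured in present value, so discounting between periods is absorbed into $\zeta^k_j$ and $\gamma^k_j$. We call the model \emph{stationary} if there are no aggregate shocks and $\zeta^k_j,\gamma^k_j,\sigma^k_j$ do not depend on $j$. This is the setting of \cite{SFJ} with constant volatilities.

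We use the weak formulation. The sample space consists of a leaf of $\cJ$ and a continuous path $X$. The filtration is generated by $X$ and the news revealed so far. A \emph{strategy} is a law $Q$ together with progressively measurable controls $(g,\Gamma)$ such that $\EE^Q\int_0^T(g_t^2+\Gamma_t^2)\,dt<\infty$ and \eqref{eq:X} holds for a $Q$-Brownian motion $W$. Under $Q$, the scenario must move from $j$ to $l$ with probability $p_{l|j}$, whatever the past of $X$. We write $\EE_j^Q$ for expectation given that the scenario passes through $j$, and $\cG_j$ for the $\sigma$-algebra generated by $X$ up to the start of $I_j$.

Unlike \cite{SFJ}, we do not impose $g\ge0$. This constraint is slack in every certificate market (Remark~\ref{rem:markets}).

\begin{assumption}\label{ass:finite}
We consider only regulations under which each sub-population has a strategy with finite expected fines.
\end{assumption}

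Certificate markets and standard markets have this property.

\section{The Firms' Problem and the Mean-Field Equilibrium}\label{sec:firms}

A price is a family $S=(S_j)$ with $S_j\in L^2(I_j)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(I_j)$. Prices form a Hilbert space $\LL$ with inner product $\sum_jp_j\langle S_j,S_j'\rangle$. A firm takes $S$ as given and minimizes
\begin{equation}\label{eq:cost}
J^k=\sum_{j}p_j\,\EE^Q_j\bigg[\int_{I_j}\Big(\frac{\zeta^k_j}{2}(g-h^k_j)^2+\frac{\gamma^k_j}{2}\Gamma^2+S_j\Gamma\Big)dt+F^k_j\bigg].
\end{equation}

\begin{definition}[Equilibrium and Outcome]
An \emph{equilibrium} is a price and an optimal strategy for each sub-population such that $\sum_k\pi_k\EE_j[\Gamma^k_t]=0$ for every $j$ and a.e.\ $t\in I_j$. Its \emph{outcome} consists of the minimal costs $C^k$, and the expected additional generation and expected fines
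\[
G^k_j=\EE_j\int_{I_j}(g^k-h^k_j)\,dt,\qquad f^k_j=\EE_j[F^k_j].
\]
\end{definition}

\subsection{Deriving the optimal controls}

Fix a price and a sub-population, and drop the index $k$. Set
\[
\upsilon_j=\frac1{\zeta_j}+\frac1{\gamma_j},\qquad \theta_j=\frac{\sigma_j^2}{\upsilon_j}.
\]
Define a process $B$ by $B_0=0$ and, at node $j$,
\begin{equation}\label{eq:B}
\sigma_j\,dB_t=dX_t-(h_j-S_j/\gamma_j)\,dt .
\end{equation}
Let $\WW$ be the law under which $\xi$, the scenario and $B$ are independent and $B$ is a standard Brownian motion. By the Cameron--Martin theorem, its null sets do not depend on $S$. We identify regulations that agree almost surely.

Starting from the leaves, define
\begin{equation}\label{eq:U}
w_j=F_j+\sum_{l\succ j}p_{l|j}U_l,\qquad
U_j=-\theta_j\log\EE_j^{\WW}\big[e^{-w_j/\theta_j}\,\big|\,\cG_j\big],\qquad
L_j=e^{(U_j-w_j)/\theta_j}.
\end{equation}
All these variables are finite and nonnegative. We think of $U_j$ and $w_j$ as the firm's regulatory liability at the start and end of node $j$, and we put $\cU=\EE[U_o]$. Let $\QQ$ be the law obtained from $\WW$ by giving the path on each $I_j$ the conditional density $L_j$, given $\cG_j$. From now on, expectations without a superscript are under $\QQ$.

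\begin{proposition}[Optimal Controls]\label{prop:firm}
We have $\cU<\infty$, and the firm has a unique optimal strategy. Its law is $\QQ$. There is a square-integrable process $Y$ such that, at node $j$,
\begin{equation}\label{eq:controls}
dB_t=\frac{\sigma_j}{\theta_j}Y_t\,dt+dW_t,\qquad g=h_j+\frac{Y}{\zeta_j},\qquad \Gamma=\frac{Y-S_j}{\gamma_j}.
\end{equation}
The minimal cost $C$ and the liability $\cU$ satisfy
\begin{equation}\label{eq:C}
C=\cU-\sum_jp_j\frac{\|S_j\|^2}{2\gamma_j},\qquad
\cU=\sum_jp_j\,\EE_j\Big[\frac{\upsilon_j}2\int_{I_j}Y_t^2\,dt+F_j\Big].
\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{app:firm}.\end{proof}

The process $Y$ is the firm's marginal value of a certificate. In the single-period market of \cite{SFJ}, it is the fine rate times the probability of non-compliance. We write $y_j(t)=\EE_j[Y_t]$ for $t\in I_j$, so that $\zeta_jG_j=\int_{I_j}y_j\,dt$.

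\subsection{Equilibrium SREC Price}

By \eqref{eq:controls}, the market clears if and only if
\begin{equation}\label{eq:price}
S_j=\sum_k\eta^k_j\,y^k_j\quad\text{for all }j,\qquad\text{where }\ \eta^k_j=\frac{\pi_k/\gamma^k_j}{\sum_{k'}\pi_{k'}/\gamma^{k'}_j}.
\end{equation}

\begin{proposition}[Existence and Uniqueness]\label{prop:eq}
Every regulation has exactly one equilibrium.
\end{proposition}
\begin{proof}See Appendix~\ref{app:eq}.\end{proof}

The regulator's problem is easier in the variable $B$. A \emph{scheme} for one sub-population is a family $(F_j)$ in which $F_j$ is a finite, nonnegative Borel function of $\xi$ and of $B$ up to the end of $I_j$, and for which $\cU<\infty$. A scheme determines $\QQ$, $\cU$, $y$ and $f$ with no reference to a price.

A regulation, written at its equilibrium price, gives one scheme for each sub-population. Conversely, given such schemes, define $S$ by \eqref{eq:price} and use \eqref{eq:B} to express the fines in terms of $X$. The result is a regulation whose equilibrium price is $S$. The regulator can therefore choose the schemes separately, and the price enters only through the explicit term in \eqref{eq:C}.

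\section{The Regulator's Optimization Problem}\label{sec:regulator}

We again fix a sub-population. For any scheme, set
\[
r_j=\frac{\sigma_j}{\theta_j}\|y_j\|.
\]
The aim of this section is to minimize $\cU$ for given $r=(r_j)$ and $f=(f_j)$. Given unit vectors $e_j\in L^2(I_j)$, put $x_j=\int_{I_j}e_j\,dB$. Under $\WW$, this variable is standard normal and independent of $\cG_j$.

\begin{lemma}\label{lem:dir}
For any scheme, $\EE_j[x_j]=(\sigma_j/\theta_j)\langle e_j,y_j\rangle$. If the scheme depends on $B$ only through the variables $x_j$, then each $y_j$ is a multiple of $e_j$.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:controls}. In the second case, $L_j$ is measurable with respect to $\cG_j$ and $x_j$. If $e\perp e_j$, then $\int_{I_j}e\,dB$ is $\WW$-independent of these, so it has mean zero under $\QQ$. Hence $\langle e,y_j\rangle=0$.
\end{proof}

\begin{remark}\label{rem:markets}
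In a certificate market or a standard market, the lemma applies with $e_j=\Delta_j^{-1/2}$. All fines are nonincreasing in $x_j$, and $F_j\to\infty$ as $x_j\to-\infty$. Thus $L_j$ is nondecreasing and nonconstant in $x_j$. It follows that $y_j$ is a positive constant and that $f_j>0$. The drift of $B$ is the logarithmic derivative of a Gaussian convolution of $L_j$, so $Y\ge0$ and $g\ge h_j$.
\end{remark}

\subsection{Deriving the optimal scheme}

With the convention $\rho_{o^-}=1$, consider the multipliers and the Lagrangian
\[
\cO=\big\{(c,\rho): c_j>0\text{ and }0<\rho_j<\rho_{j^-}\text{ for all }j\big\},\qquad
\Lambda=\sum_jp_j\big(c_j\,\EE_j[x_j]+\rho_jf_j\big)-\cU .
\]

\begin{proposition}[Optimal Scheme]\label{prop:scheme}
Let $(c,\rho)\in\cO$. There are constants $z_o$ and $\kappa_j$, and $C^1$ functions $\chi_l:[\kappa_{l^-},\infty)\to\R$ with $\chi_l'>0$, such that for every choice of $(e_j)$ the unique scheme maximizing $\Lambda$ is
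\begin{equation}\label{eq:scheme}
\hat z_j=z_j+c_jx_j,\qquad F_j=\frac{(\kappa_j-\hat z_j)_+}{\rho_j},\qquad z_l=\chi_l(\hat z_j\vee\kappa_j)\quad(l\succ j).
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] We have $r_j=\EE_j[x_j]>0$ and $f_j>0$. These numbers, the liability $\cU$ and the maximum $\Psi(c,\rho)$ of $\Lambda$ do not depend on $(e_j)$.
\item[(ii)] If $l$ is the only child of $j$, then $\chi_l'$ lies between $1$ and $\theta_l/\theta_j$. If also $\theta_l=\theta_j$, then $\chi_l$ is the identity.
\item[(iii)] We have $\theta_jr_j\le m\,c_j$ for a constant $m$ that does not depend on $(c,\rho)$. In the stationary model one may take $m=1$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:scheme}.\end{proof}

We call \eqref{eq:scheme} an \emph{optimal scheme}, and we call it \emph{flat} if $e_j=\Delta_j^{-1/2}$ for all $j$. Although the regulator could use the entire history, the optimal scheme keeps a single number. This number moves linearly with output during a period. If it ends below a threshold, the firm pays in proportion to the gap and the gap is cleared.

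\subsection{Existence and Uniqueness of Multipliers}

The quantities $r$, $f$ and $\cU$ depend nonlinearly on the fines, so a Lagrangian could in principle miss some constrained optima. The next result shows that it does not.

\begin{proposition}[Every Positive Target is Attained]\label{prop:bij}
The map that sends $(c,\rho)$ to the pair $(r,f)$ of its optimal scheme is a homeomorphism from $\cO$ onto $(0,\infty)^{2|\cJ|}$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:bij}.\end{proof}

On $[0,\infty)^{2|\cJ|}$ define the convex function
\[
\Phi(r,f)=\sup_{(c,\rho)\in\cO}\Big\{\sum_jp_j(c_jr_j+\rho_jf_j)-\Psi(c,\rho)\Big\}.
\]

\begin{corollary}[Least Liability]\label{cor:phi}
Every scheme satisfies $\cU\ge\Phi(r,f)$. Suppose all entries of $(r,f)$ are positive, and let $(c,\rho)$ be the corresponding multipliers. Then equality holds exactly for the optimal scheme with these multipliers and $e_j=y_j/\|y_j\|$. On the open orthant, $\Phi$ is finite and $C^1$, with $\partial_{r_j}\Phi=p_jc_j$ and $\partial_{f_j}\Phi=p_j\rho_j$.
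\end{corollary}
\begin{proof}
Take $e_j=y_j/\|y_j\|$, or any unit vector if $y_j=0$. Then $\EE_j[x_j]=r_j$, and $\Lambda\le\Psi$ gives the inequality. The optimal scheme for $(c,\rho)$ has $\Lambda=\Psi(c,\rho)$, so it has $\cU=\Phi(r,f)$ and the supremum is attained at $(c,\rho)$. Any scheme with the same $(r,f)$ and $\cU=\Phi(r,f)$ also maximizes $\Lambda$, so uniqueness applies. Finally, $(p_jc_j,p_j\rho_j)_j$ is a continuous selection of subgradients of $\Phi$, and is therefore its gradient.
\end{proof}

\section{The Optimality of Certificate Markets}\label{sec:main}

\subsection{The Domination Property}

Suppose that each sub-population is given a flat optimal scheme. By Lemma~\ref{lem:dir} and \eqref{eq:price}, the price is a positive constant at each node. Put $\tau_j=c_j/(\sigma_j\sqrt{\Delta_j})$. By \eqref{eq:B},
\[
c_jx_j=\tau_j\Big(X(I_j)-\int_{I_j}(h_j-S_j/\gamma_j)\,dt\Big).
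\]
Let $\underline z_o=z_o$ and $\underline z_l=\chi_l(\kappa_{l^-})$. The substitution $N_j=(\hat z_j-\kappa_j)/\tau_j$, $A_j=(z_j-\underline z_j)/\tau_j$ turns \eqref{eq:scheme} into \eqref{eq:market}, with
\begin{equation}\label{eq:dict}
P_j=\frac{\tau_j}{\rho_j},\qquad
R_j=\int_{I_j}\Big(h_j-\frac{S_j}{\gamma_j}\Big)dt+\frac{\kappa_j-\underline z_j}{\tau_j},\qquad
\beta_l(a)=\frac{\chi_l(\kappa_j+\tau_ja)-\chi_l(\kappa_j)}{\tau_l}\quad(l\succ j).
\end{equation}
So flat optimal schemes form a certificate market. We call a regulation \emph{active} if $G^k_j>0$ and $f^k_j>0$ for all $j$ and $k$.

\begin{theorem}[Certificate Markets Dominate]\label{thm:dom}
Let a regulation have outcome $(G,f,C)$.
\begin{enumerate}
\item[(i)] If it is active, there is a certificate market whose outcome satisfies
\[
\widetilde G^k_j\ge G^k_j,\qquad \widetilde f^k_j=f^k_j,\qquad \widetilde C^k\le C^k\qquad\text{for all }j\in\cJ,\ k\in\cK .
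\]
At least one inequality is strict, unless the regulation coincides with this market.
\item[(ii)] In all cases, for each $\epsilon>0$ there is a certificate market with $\widetilde G^k_j\ge G^k_j$, $f^k_j\le\widetilde f^k_j\le f^k_j+\epsilon$ and $\widetilde C^k\le C^k+\epsilon$ for all $j$ and $k$.
\item[(iii)] If there are no aggregate shocks, the banking rules of these markets satisfy
\[
\frac{\sup\beta_{j+1}'}{\inf\beta_{j+1}'}\le\max\Big(\frac{\theta_j}{\theta_{j+1}},\frac{\theta_{j+1}}{\theta_j}\Big).
\]
In particular, banking is linear in the stationary model.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $(r^k,f^k)$ belong to the scheme of sub-population $k$. All entries are positive. By Proposition~\ref{prop:bij}, we may replace this scheme by the flat optimal scheme with the same $(r^k,f^k)$. The result is a certificate market in which $\widetilde y^k_j$ is the constant $\|y^k_j\|/\sqrt{\Delta_j}$. The Cauchy--Schwarz inequality, the triangle inequality and Corollary~\ref{cor:phi} give
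\begin{equation}\label{eq:three}
\zeta^k_j\widetilde G^k_j=\sqrt{\Delta_j}\,\|y^k_j\|\ge\zeta^k_jG^k_j,\qquad
\|\widetilde S_j\|=\sum_k\eta^k_j\|y^k_j\|\ge\|S_j\|,\qquad
\widetilde{\cU}^k\le\cU^k .
\end{equation}
By \eqref{eq:C}, $\widetilde C^k\le C^k$. If $\widetilde G=G$, then each $y^k_j$ is a positive constant, so $\widetilde S=S$. If also $\widetilde C=C$, then $\widetilde{\cU}^k=\cU^k$ for all $k$, and the schemes coincide by Corollary~\ref{cor:phi}.

(ii) Use the flat optimal schemes for $(r^k+\epsilon'\mathbf 1,f^k+\epsilon'\mathbf 1)$, where $0<\epsilon'\le\min(\epsilon,1)$. This only increases $\widetilde G^k_j$ and $\|\widetilde S_j\|$ relative to \eqref{eq:three}. By convexity,
\[
\widetilde{\cU}^k\le(1-\epsilon')\,\cU^k+\epsilon'\,\Phi^k(r^k+\mathbf 1,f^k+\mathbf 1),
\]
which is at most $\cU^k+\epsilon$ for small $\epsilon'$.

(iii) This follows from \eqref{eq:dict} and Proposition~\ref{prop:scheme}(ii).
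\end{proof}

The comparison of generation and fines holds scenario by scenario. It therefore covers regulators with nonlinear benefits from generation, or with an aversion to aggregate risk. Part (iii) shows that discounting bends the banking rule only slightly. If costs are discounted by a factor $0.95$ per period and the model is otherwise stationary, the marginal banking ratio varies by at most $5\%$ of its largest value.

\begin{remark}
Borrowing is absent because fines are to be collected at every date. By Corollary~\ref{cor:phi}, and since $\rho_l<\rho_j$ for $l\succ j$, moving expected revenue to a later date lowers $\Phi$. A regulator who is indifferent to the timing of revenue would therefore postpone it. Similarly, since $\rho_j<1$, larger expected fines reduce costs net of fines. This trade-off disappears when the regulator may also pay firms, as in \cite{FSJ}.
\end{remark}

\subsection{The Optimal Non-Compliance Penalty}

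Let $b_j>0$ be the social value of one more certificate generated at node $j$. Let $\rho_j$ be the social value of one unit of fine revenue collected there. The regulator now maximizes
\[
\cW(F)=\sum_k\pi_k\Big(\sum_jp_j\big(b_jG^k_j+\rho_jf^k_j\big)-C^k\Big).
\]

\begin{theorem}[Optimal Regulation]\label{thm:welfare}
Suppose that $0<\rho_j<\rho_{j^-}$ for all $j$, with $\rho_{o^-}=1$. Then $\cW$ attains its maximum over all regulations. Every maximizer is a certificate market, its price is constant at each node, and its fine rates are
\begin{equation}\label{eq:P}
P^k_j=\frac1{\rho_j}\,\frac{\gamma^k_j\,b_j+\zeta^k_j\,S_j}{\gamma^k_j+\zeta^k_j}.
\end{equation}
\end{theorem}
\begin{proof}
For a vector of constants $s\in[0,\infty)^{\cJ}$, define
\[
\cW(F,s)=\sum_k\pi_k\bigg(\sum_jp_j\Big[\Big(\frac{b_j}{\zeta^k_j}+\frac{s_j}{\gamma^k_j}\Big)\int_{I_j}y^k_j\,dt+\rho_jf^k_j-\frac{\Delta_js_j^2}{2\gamma^k_j}\Big]-\cU^k\bigg).
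\]
By \eqref{eq:C} and \eqref{eq:price},
\begin{equation}\label{eq:Ws}
\cW(F,s)=\cW(F)-\sum_{k,j}\pi_kp_j\frac{\|s_j-S_j\|^2}{2\gamma^k_j}.
\end{equation}
By Theorem~\ref{thm:dom}(ii), the supremum of $\cW$ is approached by markets whose prices are positive constants at each node. Hence $\sup_F\cW(F)=\sup_s\sup_F\cW(F,s)$.

For fixed $s$, the function $\cW(\cdot,s)$ is a constant plus a weighted sum of Lagrangians with $e_j=\Delta_j^{-1/2}$ and
\begin{equation}\label{eq:tau}
\frac{c^k_j}{\sigma^k_j\sqrt{\Delta_j}}=\frac1{\upsilon^k_j}\Big(\frac{b_j}{\zeta^k_j}+\frac{s_j}{\gamma^k_j}\Big)=\frac{\gamma^k_jb_j+\zeta^k_js_j}{\gamma^k_j+\zeta^k_j}.
\end{equation}
By Proposition~\ref{prop:scheme}, its unique maximizer consists of flat optimal schemes. The maximum is continuous in $s$, because each $\Psi^k$ is convex and finite on $\cO$. By \eqref{eq:C} and Jensen's inequality, $\cU\ge\sum_jp_j(f_j+\upsilon_j\|y_j\|^2/2)$. Therefore
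\[
\max_F\cW(F,s)\le\sum_{k,j}\pi_kp_j\Delta_j\bigg[\frac1{2\upsilon^k_j}\Big(\frac{b_j}{\zeta^k_j}+\frac{s_j}{\gamma^k_j}\Big)^2-\frac{s_j^2}{2\gamma^k_j}\bigg].
\]
Since $\upsilon^k_j\gamma^k_j>1$, the right side tends to $-\infty$ as $|s|\to\infty$. So a maximizing pair $(F,s)$ exists, and this $F$ maximizes $\cW$.

Now let $F$ be any maximizer. If $\sqrt{\Delta_j}\|y^k_j\|>\int_{I_j}y^k_j\,dt$ for some $j$ and $k$, the market constructed in Theorem~\ref{thm:dom}(ii) would be strictly better for small $\epsilon$. So all $y^k_j$, and hence all $S_j$, are nonnegative constants. By \eqref{eq:Ws}, $F$ maximizes $\cW(\cdot,S)$. It therefore consists of flat optimal schemes, and \eqref{eq:P} follows from \eqref{eq:dict} and \eqref{eq:tau}.
\end{proof}

A firm with high trading costs responds to a fine mainly by generating, so its fine tracks the social value $b_j$. A firm that trades cheaply responds mainly by buying, so its fine tracks the price.

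\subsection{Least-Cost Markets in the Stationary Model}

In this subsection the model is stationary, and we drop the index $j$ from $\zeta,\gamma,\sigma,\upsilon,\theta$ and $\eta$. An active regulation is \emph{least-cost} if no regulation with the same $G$ and $f$ has a smaller total cost $\sum_k\pi_kC^k$. Payments for certificates cancel in this sum and fines are held fixed, so the criterion is the total cost of generation and trading frictions.

The quantity $(N_n)_+$ is the number of certificates that a firm forfeits at the end of the horizon. It determines whether a market is least-cost.

\begin{proposition}[Forfeiture Identity]\label{prop:test}
Consider one sub-population facing any price in a certificate market with linear banking. Its scheme is a flat optimal scheme if and only if
\begin{equation}\label{eq:test}
\frac{\beta_{j+1}\cdots\beta_n}{P_j}=\frac1{P_n}+\frac1\theta\,\EE\big[(N_n)_+\,\big|\,F_j>0\big],\qquad j=1,\dots,n-1 .
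\end{equation}
In that case $\beta_{j+1}P_{j+1}>P_j$ for all $j<n$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:test}.\end{proof}

\begin{theorem}[Least-Cost Regulations]\label{thm:stat}
In the stationary model, let $G^k_j>0$ and $f^k_j>0$ be arbitrary. Exactly one least-cost regulation has these values. It is a certificate market with linear banking and price $S_j=\sum_k\eta^k\zeta^kG^k_j/\Delta_j$. A certificate market with linear banking is least-cost if and only if \eqref{eq:test} holds in its equilibrium for every sub-population.
\end{theorem}
\begin{proof}
Put $\bar y^k_j=\zeta^kG^k_j/\Delta_j$, $\bar r^k_j=\sigma^k\sqrt{\Delta_j}\,\bar y^k_j/\theta^k$ and $\bar S_j=\sum_k\eta^k\bar y^k_j$. The flat optimal schemes for $(\bar r^k,f^k)$ form a market with linear banking, the required $G$ and $f$, and price $\bar S$. Denote its costs by $\bar C^k$.

Take any regulation with the same $G$ and $f$. Then $\bar y^k_j$ is the time average of $y^k_j$, and $\bar S_j$ is that of $S_j$. Dropping the index $k$, we have $r_j\ge\bar r_j$ and $\theta(r_j^2-\bar r_j^2)=\upsilon\|y_j-\bar y_j\|^2$. By Corollary~\ref{cor:phi} and Proposition~\ref{prop:scheme}(iii), $\partial_{r_j}\Phi\ge\theta r_j$. Hence
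\begin{equation}\label{eq:gap}
\cU\ge\Phi(r,f)\ge\Phi(\bar r,f)+\frac\upsilon2\sum_j\|y_j-\bar y_j\|^2 .
\end{equation}
By \eqref{eq:price} and convexity,
\[
\sum_k\frac{\pi_k}{\gamma^k}\big(\|S_j\|^2-\|\bar S_j\|^2\big)=\sum_k\frac{\pi_k}{\gamma^k}\|S_j-\bar S_j\|^2\le\sum_k\frac{\pi_k}{\gamma^k}\|y^k_j-\bar y^k_j\|^2 .
\]
Since $\upsilon^k-1/\gamma^k=1/\zeta^k$, equation \eqref{eq:C} gives
\[
\sum_k\pi_k(C^k-\bar C^k)\ge\sum_{k,j}\frac{\pi_k}{2\zeta^k}\|y^k_j-\bar y^k_j\|^2\ge0 .
\]
If the total costs are equal, then $y=\bar y$ and $\cU^k=\Phi^k(\bar r^k,f^k)$ for all $k$. The two regulations then coincide by Corollary~\ref{cor:phi}. Thus the least-cost regulations are exactly those made of flat optimal schemes, and the last claim follows from Proposition~\ref{prop:test}.
\end{proof}

\begin{corollary}[The Standard Market]\label{cor:std}
Consider a standard market in the stationary model.
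\begin{enumerate}
\item[(i)] Let $n=1$, with any quotas and any $P>0$. Then the market minimizes $\sum_k\pi_kC^k$ among all regulations that give the same expected generation and expected fine conditionally on $(k,\xi)$.
\item[(ii)] Let $n\ge2$ and $P_{j+1}\le P_j$ for some $j$. Then some certificate market with linear banking has the same price, the same $G$ and $f$, and a strictly smaller cost for every sub-population.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Given $\xi$, the firm faces a certificate market with quota $R^k-\xi$. Condition \eqref{eq:test} is empty, so its scheme is a flat optimal scheme. Apply \eqref{eq:gap} to a competing regulation conditionally on $\xi$, and integrate using Jensen's inequality. The competitor's $\cU^k$ exceeds that of the market by at least $\frac{\upsilon^k}2\|y^k_1-\bar y^k_1\|^2$. The rest of the preceding proof is unchanged.

(ii) By Remark~\ref{rem:markets}, the market is active and each $y^k_j$ is constant. So the construction in Theorem~\ref{thm:dom}(i) preserves $S$, $G$ and $f$. Fine rates and banking ratios can be read off from the slopes of the fines in the variables $x_j$. A flat optimal scheme has $\beta_{j+1}P_{j+1}>P_j$, so no sub-population's scheme is of that kind. By Corollary~\ref{cor:phi}, every $\cU^k$ falls strictly.
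\end{proof}

Part (i) says that the single-period rule of \cite{SFJ}, which uses only terminal inventories, cannot be improved by monitoring firms continuously. The conditioning on $\xi$ matters. If only sub-population averages are fixed, Theorem~\ref{thm:stat} shows that it is cheaper to offset differences in initial inventory. This agrees with the observation in \cite{Stavins} that the initial allocation affects costs when trading is costly.

\section{Conclusion}

We have optimized over all nonnegative history-dependent fines in a multi-period MFG with market clearing. Quotas, linear fines and banking emerge from this optimization, also with discounting and aggregate shocks between periods. In the stationary model, the identity \eqref{eq:test} singles out the least-cost markets. It requires a banked certificate to offset a larger fine in the next period than in the current one. A regulator can arrange this by raising the penalty over time or by paying interest on the bank.

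The results concern the mean-field limit and take the existence of a trading venue as given. The proofs use risk neutrality, quadratic costs, and volatilities that are constant within each period. They also assume that the regulator knows each firm's sub-population. We do not know what form the optimal rules take when sub-populations are private information, when aggregate news arrives continuously, or when firms can invest in capacity.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:firm}}\label{app:firm}

We use the following result of F\"ollmer \cite{Follmer}; see also \cite{Lehec}. A law $Q$ on path space has finite entropy relative to Wiener measure if and only if the canonical process is a $Q$-Brownian motion plus $\int_0^\cdot\phi_t\,dt$, with $\phi$ progressively measurable and $\EE^Q\int\phi_t^2\,dt<\infty$. In that case $\phi$ is determined by $Q$, and the entropy equals $\frac12\EE^Q\int\phi_t^2\,dt$. We apply this on each $I_j$, conditionally on $\cG_j$. Let $\Ent_j(Q|Q')$ be the relative entropy between the conditional laws of the path on $I_j$ given $\cG_j$, averaged under $\EE^Q_j$.

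For any strategy, define $Y$ by $\upsilon_jY=g-h_j+\Gamma+S_j/\gamma_j$. By \eqref{eq:B}, the drift of $B$ is $\sigma_jY/\theta_j$. Hence
\[
\theta_j\Ent_j(Q|\WW)=\frac{\upsilon_j}2\,\EE^Q_j\int_{I_j}Y_t^2\,dt .
\]
The running cost equals
\begin{equation}\label{eq:run}
\frac{\zeta_j}2(g-h_j)^2+\frac{\gamma_j}2\Big(\Gamma+\frac{S_j}{\gamma_j}\Big)^2-\frac{S_j^2}{2\gamma_j}\ \ge\ \frac{\upsilon_j}2Y^2-\frac{S_j^2}{2\gamma_j},
\end{equation}
with equality exactly when $g$ and $\Gamma$ are as in \eqref{eq:controls}.

Since $\theta_j\log L_j=U_j-w_j$, we have in $[0,\infty]$
\[
\theta_j\Ent_j(Q|\WW)+\EE^Q_j[w_j]=\EE^Q_j[U_j]+\theta_j\Ent_j(Q|\QQ).
\]
Substituting this successively from the leaves to the root gives
\begin{equation}\label{eq:gibbs}
\sum_jp_j\big(\theta_j\Ent_j(Q|\WW)+\EE^Q_j[F_j]\big)=\cU+\sum_jp_j\theta_j\Ent_j(Q|\QQ).
\end{equation}
Only nonnegative terms are added, so this holds for any law with the prescribed initial distribution and scenario transitions. By Assumption~\ref{ass:finite}, the left side is finite for some $Q$. Thus $\cU<\infty$. Taking $Q=\QQ$ shows that $\QQ$ has finite entropy, so it is the law of a strategy. It is the unique minimizer of \eqref{eq:gibbs}. Together with \eqref{eq:run}, this proves all the claims. \qed

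\subsection{Proof of Proposition~\ref{prop:eq}}\label{app:eq}

We treat the price as a multiplier for the clearing condition, as in \cite{GS}. Let $v(S)=\sum_k\pi_k\min J^k$, which is finite. The excess drift $\alpha=g-h_j+\Gamma$ is determined by $Q$ and does not involve $S$. For given $\alpha$, the least running cost is
\begin{equation}\label{eq:alpha}
\frac{\alpha^2}{2\upsilon_j}+\frac{\zeta_j\,\alpha S_j}{\zeta_j+\gamma_j}-\frac{S_j^2}{2(\zeta_j+\gamma_j)},\qquad\text{attained at }\ \Gamma=\frac{\zeta_j\alpha-S_j}{\zeta_j+\gamma_j}.
\end{equation}
So $v$ is an infimum of continuous affine functions minus a coercive quadratic form. It is upper semicontinuous and strongly concave on $\LL$, and has a unique maximizer $S^*$.

Let $\bar\Gamma(S)\in\LL$ be the aggregate mean trading rate when firms respond optimally to $S$. The cost of a fixed strategy is affine in $S$, so $\bar\Gamma(S)$ is a supergradient of $v$ at $S$. An equilibrium price has $\bar\Gamma(S)=0$, and therefore equals $S^*$.

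Conversely, fix $s\in\LL$ and let $S^\epsilon=S^*+\epsilon s$ for $0<\epsilon\le1$. The supergradient inequality and $v(S^\epsilon)\le v(S^*)$ give $\langle\bar\Gamma(S^\epsilon),s\rangle_{\LL}\le0$. Fix a sub-population, and let $Q^\epsilon$ be its optimal law at $S^\epsilon$ and $Q^0$ its optimal law at $S^*$. Fines are nonnegative and the minimal costs are bounded above, so \eqref{eq:alpha} bounds $\EE^{Q^\epsilon}\int\alpha^2\,dt$ uniformly in $\epsilon$. Hence these strategies are $O(\epsilon)$-optimal at $S^*$. By \eqref{eq:gibbs} and Pinsker's inequality, $Q^\epsilon\to Q^0$ in total variation.

The variable $\int_{I_j}s_j\,(dX-h_j\,dt)$ has bounded second moments under $Q^\epsilon$. Its mean $\EE^{Q^\epsilon}_j\int_{I_j}s_j\alpha\,dt$ therefore converges to the mean under $Q^0$. By \eqref{eq:alpha}, $\langle\bar\Gamma(S^*),s\rangle_{\LL}\le0$. As $s$ is arbitrary, $\bar\Gamma(S^*)=0$. \qed

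\subsection{Proof of Proposition~\ref{prop:scheme}}\label{app:scheme}

For $\varrho>0$, let $\cV(\varrho)$ be the set of continuous functions $V$ on $[0,\infty)$ that are $C^2$ on $(0,\infty)$ and satisfy
\[
V(0)=0,\qquad V''<0,\qquad V'(0+)=\infty,\qquad V'(\infty)=\varrho .
\]
In Steps 1--3 we construct $V_j\in\cV(\rho_j)$ by induction from the leaves. The value $V_j(u)$ will be the regulator's best continuation payoff when the firm's liability is $u$. We write $a_j=(V_j')^{-1}$, which maps $(\rho_j,\infty)$ onto $(0,\infty)$, and $\bar u_j=a_j(\rho_{j^-})$. Below, $Z$ denotes a standard normal variable.

\medskip\noindent\emph{Step 1: dividing a liability between present and future.} Define
\begin{equation}\label{eq:Vhat}
\hat V_j(w)=\max\Big\{\rho_jF+\sum_{l\succ j}p_{l|j}V_l(U_l):\ F,U_l\ge0,\ F+\sum_{l\succ j}p_{l|j}U_l=w\Big\}.
\end{equation}
At a leaf, $\hat V_j(w)=\rho_jw$, and we set $\bar w_j=0$. Otherwise let $\hat a_j=\sum_lp_{l|j}a_l$. Since $\rho_l<\rho_j$, this function is $C^1$ on $[\rho_j,\infty)$ with negative derivative. It decreases from $\bar w_j:=\sum_lp_{l|j}\bar u_l$ to $0$. For $w>0$, put $\lambda_j(w)=\hat a_j^{-1}(w\wedge\bar w_j)$. By the first-order conditions and strict concavity, the unique maximizer in \eqref{eq:Vhat} is
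\begin{equation}\label{eq:split}
F=(w-\bar w_j)_+,\qquad U_l=a_l(\lambda_j(w)),
\end{equation}
and $\hat V_j'(w)=\lambda_j(w)$. In both cases $\hat V_j$ is concave and continuous, with $\hat V_j(0)=0$ and $\hat V_j'\ge\rho_j$.

\medskip\noindent\emph{Step 2: the conjugate function.} Define
\begin{equation}\label{eq:M}
M_j(z)=\max_{w\ge0}\,e^{-w/\theta_j}\big(z+\hat V_j(w)\big),\qquad z\in\R .
\end{equation}
The derivative of the maximand has the sign of $K_j(w)-z$, where $K_j=\theta_j\hat V_j'-\hat V_j$. The function $K_j$ is continuous on $(0,\infty)$ and decreases at rate at least $\rho_j$. Its limit at $0$ is $\theta_j\rho_j$ at a leaf and $+\infty$ otherwise. So the unique maximizer is $\omega_j(z)=K_j^{-1}(z)$, where at a leaf we set $\omega_j(z)=0$ for $z\ge\theta_j\rho_j$. The function $\omega_j$ is nonincreasing and Lipschitz, tends to $0$ at $+\infty$, and satisfies
\begin{equation}\label{eq:omega}
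\omega_j(z)=\bar w_j+\frac{\kappa_j-z}{\rho_j}\quad\text{for }z\le\kappa_j:=\theta_j\rho_j-\hat V_j(\bar w_j).
\end{equation}
Thus $M_j$ is convex and $C^1$, and $M_j'=e^{-\omega_j/\theta_j}$ is nondecreasing with limits $0$ and $1$. Let
\[
\delta_j(z)=\frac{M_j(z)}{M_j'(z)}=z+\hat V_j(\omega_j(z)).
\]
Then $\delta_j(z)=z\vee\theta_j\rho_j$ at a leaf, and $\delta_j(z)=\theta_j\lambda_j(\omega_j(z))$ otherwise. In both cases $\delta_j$ is nondecreasing and unbounded, grows at most linearly, and equals $\theta_j\rho_j$ on $(-\infty,\kappa_j]$.

\medskip\noindent\emph{Step 3: Gaussian convolution.} Define
\[
H_j(z)=\EE\big[M_j(z+c_jZ)\big],\qquad u_j=-\theta_j\log H_j',\qquad D_j=\frac{H_j}{H_j'} .
\]
The function $H_j$ is smooth and positive, and $c_jH_j''(z)=\EE[Z\,M_j'(z+c_jZ)]>0$. So $u_j$ is a decreasing diffeomorphism from $\R$ onto $(0,\infty)$.

The number $D_j(z)$ is the mean of $\delta_j(s)$ under the density proportional to $M_j'(s)\exp(-(s-z)^2/2c_j^2)$. Differentiating in $z$ gives $D_j'=c_j^{-2}\mathrm{Cov}(\delta_j(s),s)$, which is positive because $\delta_j$ is nondecreasing and nonconstant. Also $D_j'=1-H_jH_j''/(H_j')^2$. Hence
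\begin{equation}\label{eq:D}
0<D_j'<1 .
\end{equation}
Since $H_j(z)\ge z$ and $H_j'\le1$, we have $D_j(+\infty)=\infty$. The function $M_j-\theta_j\rho_jM_j'$ vanishes below $\kappa_j$ and grows at most linearly, so $H_j-\theta_j\rho_jH_j'$ has Gaussian decay at $-\infty$. On the other hand, $H_j'\ge M_j'/2$ decays at most exponentially, by \eqref{eq:omega}. So $D_j(-\infty)=\theta_j\rho_j$.

Now set $V_j(u_j(z))=D_j(z)-z$ and $V_j(0)=0$. Differentiating, and using $u_j'=-\theta_jH_j''/H_j'$, we obtain
\begin{equation}\label{eq:Vprime}
\theta_jV_j'(u_j(z))=D_j(z),\qquad\text{so that}\qquad z=\theta_jV_j'(u_j(z))-V_j(u_j(z)).
\end{equation}
This gives $V_j''<0$ and the required limits of $V_j'$. Finally,
\[
H_j'(z)\,\big(D_j(z)-z\big)=\EE\Big[M_j'(z+c_jZ)\big(c_jZ+\hat V_j(\omega_j(z+c_jZ))\big)\Big].
\]
The right side tends to $0$ as $z\to\infty$ by dominated convergence, since $e^{-w/\theta_j}\hat V_j(w)$ is bounded. So $V_j$ is continuous at $0$, and $V_j\in\cV(\rho_j)$.

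\medskip\noindent\emph{Step 4: verification.} For an arbitrary scheme, define from the leaves
\[
\Pi_j=\EE_j\Big[c_jx_j+\rho_jF_j+\sum_{l\succ j}p_{l|j}\Pi_l\,\Big|\,\cG_j\Big].
\]
These variables are integrable by \eqref{eq:controls} and \eqref{eq:C}, and $\Lambda=\EE[\Pi_o-U_o]$. We claim that $\Pi_j\le V_j(U_j)$ almost surely. Suppose this holds for the children of $j$. Then $\rho_jF_j+\sum_lp_{l|j}\Pi_l\le\hat V_j(w_j)$. On $\{U_j=0\}$ we have $w_j=0$ and $L_j=1$, so $\Pi_j\le0$. On $\{U_j>0\}$, put $z_j=u_j^{-1}(U_j)$, so that $e^{-U_j/\theta_j}=H_j'(z_j)$. By \eqref{eq:U} and \eqref{eq:M},
\[
H_j'(z_j)\,(z_j+\Pi_j)\le\EE_j^{\WW}\Big[e^{-w_j/\theta_j}\big(z_j+c_jx_j+\hat V_j(w_j)\big)\,\Big|\,\cG_j\Big]\le H_j(z_j).
\]
This proves the claim. Hence $\Lambda\le\max_u(V_o(u)-u)$, and this maximum is attained only at $u=\bar u_o$.

Suppose that equality holds. Then $U_o=\bar u_o$ and $\Pi_o=V_o(U_o)$. Whenever $U_j>0$ and $\Pi_j=V_j(U_j)$, both inequalities in the last display are equalities. This forces $w_j=\omega_j(z_j+c_jx_j)$, the division \eqref{eq:split}, and $\Pi_l=V_l(U_l)$ with $U_l>0$ for each child. By induction from the root and \eqref{eq:omega}, the scheme is \eqref{eq:scheme}, with
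\[
z_o=u_o^{-1}(\bar u_o),\qquad \chi_l=u_l^{-1}\circ a_l\circ\lambda_j\circ\omega_j\quad(l\succ j).
\]
On $[\kappa_j,\infty)$, the map $\chi_l$ is a composition of four $C^1$ maps with negative derivatives, so $\chi_l'>0$.

Conversely, for the scheme \eqref{eq:scheme}, induction from the leaves gives
\begin{equation}\label{eq:states}
w_j=\omega_j(\hat z_j),\qquad U_j=u_j(z_j),\qquad L_j=M_j'(\hat z_j)/H_j'(z_j),\qquad \Pi_j=V_j(U_j).
\end{equation}
So it attains the bound. By \eqref{eq:split}, it also satisfies $U_j\le\bar u_j$, with equality at the root and on $\{F_{j^-}>0\}$.

\medskip\noindent\emph{Step 5: properties (i)--(iii).} By \eqref{eq:states},
\[
\EE_j[x_j\,|\,\cG_j]=c_j\frac{H_j''(z_j)}{H_j'(z_j)}=\frac{c_j}{\theta_j}|u_j'(z_j)|>0 .
\]
Lemma~\ref{lem:dir} then gives $r_j=\EE_j[x_j]$. Since $\QQ$ is equivalent to $\WW$, we have $f_j>0$. The joint law of the variables $x_j$ does not depend on $(e_j)$. This proves (i).

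If $l$ is the only child of $j$, then $\hat V_j=V_l$ on $[0,\bar w_j]$. By \eqref{eq:Vprime},
\[
\chi_l^{-1}(z)=K_j(u_l(z))=z+\Big(\frac{\theta_j}{\theta_l}-1\Big)D_l(z),
\]
and (ii) follows from \eqref{eq:D}.

For (iii), we have $\theta_jr_j=c_jq_j$, where
\[
q_j=\EE_j|u_j'(z_j)|=\EE_j|\omega_j'(\hat z_j)| .
\]
The second equality follows by differentiating $e^{-u_j(z)/\theta_j}=\EE[e^{-\omega_j(z+c_jZ)/\theta_j}]$. By \eqref{eq:Vprime}, $1/|u_j'|=V_j'(u_j)+\theta_j|V_j''(u_j)|$. At the root $V_o'(U_o)=1$, so $q_o<1$. For $l\succ j$, put $\lambda=\lambda_j(w_j)$. Then
\[
\frac1{|u_l'(z_l)|}=\lambda+\frac{\theta_l}{|a_l'(\lambda)|},\qquad
\frac1{|\omega_j'(\hat z_j)|}=\begin{cases}\lambda+\theta_j/|\hat a_j'(\lambda)|,&\hat z_j>\kappa_j,\\ \lambda,&\hat z_j<\kappa_j.\end{cases}
\]
Since $|\hat a_j'|\ge p_{l|j}|a_l'|$, it follows that $q_l\le\max\{1,\theta_j/(p_{l|j}\theta_l)\}\,q_j$. Iterating proves (iii). In the stationary model every factor equals $1$. \qed

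\subsection{Proof of Proposition~\ref{prop:bij}}\label{app:bij}

We use the notation of Appendix~\ref{app:scheme}.

\medskip\noindent\emph{Continuity.} The function $V_j$ depends only on the multipliers in the subtree rooted at $j$. By induction from the leaves, $\omega_j$, $M_j$, $H_j$ and $H_j'$, and also $V_j$ and $V_j'$ on $(0,\infty)$, are jointly continuous in their argument and these multipliers. Indeed, inverses of jointly continuous, strictly monotone families are jointly continuous. The Gaussian integrals are controlled by $0<M_j'\le1$ and $0<M_j(z)\le M_j(0)+|z|$. Hence the fines and the densities $L_j$ depend continuously on $(c,\rho)$, for fixed values of the variables $x_j$. Since $L_j\le e^{(\bar u_j-F_j)/\theta_j}$, dominated convergence shows that $(r,f)$ is continuous.

\medskip\noindent\emph{Injectivity.} Suppose two points of $\cO$ give the same $(r,f)$, and take their flat optimal schemes. Each maximizes its own Lagrangian, so they have the same $\cU$. By uniqueness, they coincide. It remains to recover $(c,\rho)$ from the scheme.

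The slope of $F_j$ for very negative $x_j$ gives $c_j/\rho_j$. The scheme determines $U_j$, and it determines $w_j$ as a function $w_j(x)$ of $x_j=x$, given the past. Since $M_j(-\infty)=0$,
\[
D_j(z_j)=c_j\,e^{U_j/\theta_j}\,\EE\Big[\int_{-\infty}^Ze^{-w_j(x)/\theta_j}\,dx\Big],
\]
where the expectation is over $Z$ only. By \eqref{eq:Vprime}, the left side equals $\theta_j\rho_{j^-}$ at the root and on $\{F_{j^-}>0\}$. So $\rho_{j^-}$ determines $c_j$, and then $\rho_j$. Starting from $\rho_{o^-}=1$, we recover all the multipliers.

\medskip\noindent\emph{Closed image.} Take a sequence in $\cO$ along which $(r,f)$ converges to a point with positive entries. We show that a subsequence converges in $\cO$.

First consider the test scheme $F_j=\theta_jN(2N-x_j)_+$, for a large constant $N$. Under its law, $x_j$ has density proportional to $\exp(-(x-N)^2/2-N(x-2N)_+)$, so its mean tends to infinity with $N$. Fix $N$ so that this mean is at least $r_j+1$ for all $j$ along the whole sequence. Let $\cU'$ be the liability of the test scheme. Comparing Lagrangians gives
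\[
\bar u_o+\sum_jp_jc_j\le\cU'+\sum_jp_jf_j .
\]
So $\bar u_o$ and the $c_j$ are bounded. By Proposition~\ref{prop:scheme}(iii), the $c_j$ are also bounded away from zero.

Next, on $\{F_j>0\}$ we have $w_j=\bar w_j+F_j$. Under $\WW$, the conditional density of $F_j$ on $(0,\infty)$, given $\cG_j$, is at most $\rho_j/(c_j\sqrt{2\pi})$. Using $U_j\le\bar u_j$, we get
\[
f_j\le e^{(\bar u_j-\bar w_j)/\theta_j}\,\frac{\rho_j\theta_j^2}{c_j\sqrt{2\pi}} .
\]
If $\bar u_j$ is bounded, this shows that $\rho_j$ is bounded away from zero and that $\bar w_j=\sum_lp_{l|j}\bar u_l$ is bounded. By induction from the root, all $\bar u_j$ are bounded by some constant $u^*$, and all $\rho_j$ are bounded away from zero.

Pass to a subsequence converging to $(c^\infty,\rho^\infty)$. All entries of the limit are positive, and $\rho^\infty_j\le\rho^\infty_{j^-}$. Suppose that equality holds somewhere, and let $j$ be a deepest such node. The inequalities below $j$ are strict, so the limiting multipliers define a function $V_j^\infty\in\cV(\rho^\infty_j)$. By continuity,
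\[
\rho_{j^-}=V_j'(\bar u_j)\ge V_j'(u^*)\longrightarrow(V_j^\infty)'(u^*)>\rho_j^\infty ,
\]
which is a contradiction. So the limit lies in $\cO$.

\medskip
The image is therefore closed in $(0,\infty)^{2|\cJ|}$. The map is continuous and injective on an open subset of $\R^{2|\cJ|}$. By invariance of domain, its image is open and it is a homeomorphism onto that image. As the orthant is connected, the image is the whole orthant. \qed

\subsection{Proof of Proposition~\ref{prop:test}}\label{app:test}

In the stationary model each $\chi_l$ is the identity. For a flat optimal scheme, \eqref{eq:dict} gives $P_j=\tau_j/\rho_j$ and $\beta_{j+1}=\tau_j/\tau_{j+1}$. Hence
\begin{equation}\label{eq:rho}
\rho_j=\tau_n\,\frac{\beta_{j+1}\cdots\beta_n}{P_j},\qquad \frac{\beta_{j+1}P_{j+1}}{P_j}=\frac{\rho_j}{\rho_{j+1}}>1 .
\end{equation}
By \eqref{eq:states}, $D_l(z_l)=\EE[\delta_l(\hat z_l)\,|\,\cG_l]$. For $l<n$, equations \eqref{eq:split} and \eqref{eq:Vprime} give $\delta_l(\hat z_l)=D_{l+1}(z_{l+1})$. Since $\kappa_n=\theta\rho_n$, we also have $\delta_n(\hat z_n)=\theta\rho_n+\tau_n(N_n)_+$. Therefore
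\begin{equation}\label{eq:mart}
\frac{D_{j+1}(z_{j+1})}{\theta}=\tau_n\Big(\frac1{P_n}+\frac1\theta\,\EE\big[(N_n)_+\,\big|\,\cG_{j+1}\big]\Big),\qquad 0\le j<n .
\end{equation}
This derivation uses only the multipliers and thresholds of periods $j+1,\dots,n$, and it is valid for any value of $z_{j+1}$.

Put $\kappa_0=z_1$ and $\rho_0=1$. For $0\le j<n$ we have $u_{j+1}(\kappa_j)=\bar u_{j+1}$. So $\kappa_j$ is the unique solution of
\begin{equation}\label{eq:kappa}
D_{j+1}(\kappa_j)=\theta\rho_j .
\end{equation}

\medskip\noindent\emph{Necessity.} On $\{F_j>0\}$ we have $z_{j+1}=\kappa_j$. So \eqref{eq:test} follows from \eqref{eq:rho}, \eqref{eq:mart} and \eqref{eq:kappa}.

\medskip\noindent\emph{Sufficiency.} Suppose the market satisfies \eqref{eq:test}. Define
\[
\frac1{\tau_n}=\frac1{P_n}+\frac{\EE[(N_n)_+]}\theta,\qquad \tau_j=\beta_{j+1}\tau_{j+1},\qquad \rho_j=\frac{\tau_j}{P_j},\qquad c_j=\tau_j\sigma\sqrt{\Delta_j}.
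\]
By \eqref{eq:market} and \eqref{eq:B}, there are constants $d_j$ such that $\tau_jN_j=\tau_{j-1}(N_{j-1})_++c_jx_j+d_j$, where the first term is absent for $j=1$. Put $\widetilde\kappa_n=\theta\rho_n$, $\widetilde\kappa_{j-1}=\widetilde\kappa_j+d_j$ and $\hat z_j=\widetilde\kappa_j+\tau_jN_j$. The scheme then has the form \eqref{eq:scheme}, with each $\chi_l$ the identity, with thresholds $\widetilde\kappa_j$, and with $z_1=\widetilde\kappa_0$.

We argue by backward induction on $j=n-1,\dots,0$. Suppose that $\rho_{j+1}>\dots>\rho_n$ and that $\widetilde\kappa_l=\kappa_l$ for all $l>j$. This holds for $j=n-1$. Then $D_{j+1}$ is defined and \eqref{eq:mart} applies. By \eqref{eq:test} if $j\ge1$, and by the definition of $\tau_n$ if $j=0$, we obtain $D_{j+1}(\widetilde\kappa_j)=\theta\rho_j$. Since $D_{j+1}>\theta\rho_{j+1}$, this gives $\rho_j>\rho_{j+1}$. By \eqref{eq:kappa}, $\widetilde\kappa_j=\kappa_j$. At the end of the induction, $(c,\rho)\in\cO$ and the scheme is its flat optimal scheme. \qed

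\end{document}
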